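# Robust consensus under velocity and input constraints with one absolute velocity sensor: a disturbance threshold and order-optimal speed for identical controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known robust consensus laws for second-order agents with velocity and input constraints let every agent measure its own velocity. We determine how far this requirement can be reduced. Agents without a velocity sensor measure only a weighted relative position and its rate, both exactly, and run identical controllers with a common clock. The directed graph has a spanning tree rooted at an agent with a sensor. Let $U$ be the guaranteed control authority and $\tau_{\max}<U$ the disturbance bound. If no upper bound on the input gains is known, one protocol can serve all such networks if and only if $\tau_{\max}<U/2$. For networks with a single sensor, we also determine, within a factor of 18, the optimal worst-case settling time per unit of a large initial spread. It is set by the smallest of three numbers: a bound on the hitting time of the sensor, the ratio $U/(U-2\tau_{\max})^+$, and the ratio of the largest to the guaranteed acceleration. The results are applied to vehicle platoons.

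*Key words:* consensus, fundamental limitations, multiagent system, uncertain dynamics, velocity constraint.

## 1 Introduction

Consensus concerns relative positions, whereas a speed limit concerns absolute velocity. An agent that senses only its neighbors cannot tell how close it is to the limit, and an unknown disturbance prevents it from finding out by integrating its input. This raises the question of how many agents need an absolute velocity sensor.

Bounded consensus laws for double integrators were given in [1], and velocity-free ones in [2], without a prescribed speed limit. Both constraints were imposed in discrete time in [3] and in continuous time in [4,5]. Wang, Zuo and Wang [6] added an unknown input gain $b_i(t)\ge b_{\min}$ and a disturbance of any size $\tau_{\max}<b_{\min}u_{\max}$. Their laws need no neighboring velocities, and one variant has graph-independent parameters. Agent-dependent constraints were treated in [7]. To our knowledge, all of these velocity-constrained designs feed back each agent's own velocity. On the negative side, relative feedback is known to limit the coherence of linear networks [8], and identical sampled controllers with relative measurements cannot be string stable [9]. Those results concern error growth and do not decide whether consensus under a hard speed limit is feasible.

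This paper keeps the agent model of [6] and removes velocity sensors. The agents that lose them run identical controllers with a common clock. They use the relative position signal of [6] and its exact derivative. With no upper bound on $b_i$, as in [6], we prove that a graph-independent protocol can do with one sensor, placed at a root, exactly when $\tau_{\max}<b_{\min}u_{\max}/2$ (Theorem 1). We then find the cost in speed of having a single sensor, up to an absolute constant and for large initial spreads (Theorem 2). This second result also covers bounded gains and restricted classes of graphs.

*Notation:* $\|\cdot\|$ is the maximum norm, and inequalities between vectors or matrices are entrywise. We write $s^+=\max\{s,0\}$, and $\mathrm{sat}(s;c)$ for the projection of $s$ onto $[-c,c]$. The vector of ones is $1_n$, and $1_{\mathcal B}$ is the indicator of a set $\mathcal B$. The vector $z_{\mathcal B}$ equals $z$ on $\mathcal B$ and zero elsewhere. Quantities defined for only some agents are extended by zero. Statements about derivatives hold almost everywhere.

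## 2 Problem formulation and preliminaries

### 2.1 Graph theory

Let $\mathcal G$ be a weighted directed graph on $\{1,\dots,n\}$ with adjacency matrix $\mathcal A=[a_{ij}]$ and Laplacian $\mathcal L$. Here $a_{ij}>0$ means that $(j,i)$ is an edge, so that $i$ senses $j$. Each agent divides its weights by its in-degree, and hence every nonzero row of $\mathcal A$ sums to one.

A *network* is such a graph together with a set $\mathcal S$ of *anchors*, the agents with a velocity sensor. The other agents are *blind* and form the set $\mathcal F$. All networks satisfy the following assumption.

**Assumption 1.** $\mathcal G$ has a spanning tree rooted at an anchor.

Let $Q$ be $\mathcal A$ with the anchor rows replaced by zero, and let $M=I-Q$. Every node is reachable from an anchor, so $Q$ has spectral radius less than one. Since also $M1_n=1_{\mathcal S}$,
$$W:=M^{-1}=\sum_{l\ge0}Q^l\ge I,\qquad W1_{\mathcal S}=1_n. \tag{1}$$
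Put $h=W1_{\mathcal F}$. Then $h_i=0$ on $\mathcal S$ and $h_i\ge1$ on $\mathcal F$. The number $h_i$ is the mean time to reach $\mathcal S$ from $i$ for the random walk with transition probabilities $a_{ij}$. We call $H=\|h\|$ the *depth* of the network.

The next lemma is a form of the usual maximum principle for signum consensus; see [10].

**Lemma 1.** Let $z$ be absolutely continuous and $\mu\ge0$. Suppose that $\dot z_i\le-\mu$ whenever $(Mz)_i>0$, and that $\dot z_i\ge\mu$ whenever $(Mz)_i<0$. Then $\|z(t)\|\le(\|z(0)\|-\mu t)^+$.

*Proof.* Take a time at which $z\ne0$, the hypotheses hold, and $z$ and $\|z\|$ are differentiable. By symmetry, assume that $\mathcal I=\{i:z_i=\|z\|\}$ is nonempty. For $i\in\mathcal I$ we have $(Mz)_i\ge0$, with equality only if $i$ is blind and all agents sensed by $i$ lie in $\mathcal I$. Every node is reachable from an anchor, so $(Mz)_i>0$ for some $i\in\mathcal I$. The nonnegative function $\|z\|-z_i$ vanishes at this time. Therefore $\frac{d}{dt}\|z\|=\dot z_i\le-\mu$. ∎

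### 2.2 Problem formulation

The agents obey
$$\dot x_i=v_i,\qquad \dot v_i=b_i(t)u_i+\tau_i(t), \tag{2}$$
and must satisfy
$$|v_i(t)|\le V,\qquad |u_i(t)|\le u_{\max}\qquad\text{for all }t\ge0. \tag{3}$$
An asymmetric velocity range with midpoint $v_r$ reduces to (3) on replacing $x_i$ by $x_i-v_rt$.

**Assumption 2.** The functions $b_i$ and $\tau_i$ are measurable and locally bounded, with $0<b_{\min}\le b_i(t)\le b_{\max}$ and $|\tau_i(t)|\le\tau_{\max}$. These bounds are known, $b_{\max}=\infty$ is allowed, and $0<\tau_{\max}<U:=b_{\min}u_{\max}$.

The case $b_{\max}=\infty$ is the uncertainty model of [6]. Define
$$\alpha=U-\tau_{\max},\quad \bar\alpha=b_{\max}u_{\max}+\tau_{\max},\quad \gamma=U-2\tau_{\max},\quad T=V/\alpha,$$
$$\Lambda=U/\gamma^+\in(1,\infty],\qquad \Gamma=\bar\alpha/\alpha\in(1,\infty].$$
Full input produces an acceleration between $\alpha$ and $\bar\alpha$.

Let $\eta_i=\sum_ja_{ij}(x_i-x_j)$ and $\zeta_i=\dot\eta_i$. An anchor measures $(\eta_i,v_i)$, and a blind agent measures $(\eta_i,\zeta_i)$. By the definition of $M$,
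$$x=Wx_{\mathcal S}+W\eta_{\mathcal F},\qquad v=Wv_{\mathcal S}+W\zeta_{\mathcal F}. \tag{4}$$

A *controller* is a causal rule that assigns to each measured signal a set of measurable *responses* $u$ with $|u|\le u_{\max}$. It may be nonlinear, dynamic and time-varying. A *protocol* consists of one controller for all anchors and one for all blind agents, all started at $t=0$. There is no communication.

The only regularity we require is *well-posedness*. This means that finitely many copies of the controllers, connected to any finite-dimensional linear time-invariant plant with no feedthrough and with bounded measurable forcing, have a solution on $[0,\infty)$ from every initial plant state. Our protocols consist of relay laws that change, and store samples, at a locally finite set of fixed times. On a switching surface the input may take any value between the adjacent ones. They are therefore well posed [11].

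A *run* is any closed-loop solution with $\|v(0)\|\le V$ and with uncertainties satisfying Assumption 2. A protocol *solves* a network if every run satisfies (3) and $x_i(t)-x_j(t)\to0$ for all $i,j$. Our protocols also give $v(t)\to0$, but the lower bounds do not assume this.

Assumption 1 cannot be dropped. A spanning tree is necessary for the usual reason. If all roots are blind, take a run with $b_i=b_{\min}$ and $\tau_i=0$, and add $\tau_{\max}t^2/2$ to the positions of the roots. Their measurements do not change, so this gives a motion of the roots under $\tau_i=\tau_{\max}$. One of the two motions violates (3).

## 3 Controller design and main results

### 3.1 Consensus from speed budgets

Every agent measures $(Mv)_i$, which is $v_i$ for an anchor and $\zeta_i$ for a blind agent. It can therefore track a reference $r_i$ by
$$u_i=-u_{\max}\,\mathrm{sgn}\big((Mv)_i-r_i\big). \tag{5}$$

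**Lemma 2.** Let all agents use (5) on an interval starting at $t_0$.

(a) If $r=0$, then $\|v(t)\|\le(\|v(t_0)\|-\alpha(t-t_0))^+$.

(b) If $r$ is absolutely continuous, $v(t_0)=Wr(t_0)$ and $\|W\dot r\|\le\alpha$, then $v=Wr$ on the interval.

*Proof.* Put $z=v-Wr$. Then $\dot v_i\le-\alpha$ when $(Mz)_i>0$, and $\dot v_i\ge\alpha$ when $(Mz)_i<0$. Apply Lemma 1 with $\mu=\alpha$ for (a) and with $\mu=0$ for (b). ∎

We call (5) with $r=0$ a *reset*. A reset of length $T$ brings every network from $\|v\|\le V$ to rest without violating (3).

The difficulty is to move afterwards, because relative velocities accumulate through $W$. Call $\beta$ a *budget* if $W\beta\le1_n$, $\beta_i>0$ on $\mathcal F$, and $\beta_i=1/2$ on $\mathcal S$. When there is a single anchor, we label it 1 and also allow $\beta_1=0$. Given a budget, use (5) for $t\ge t_0$ with
$$r_i=-\mathrm{sat}\big(k\eta_i;\beta_im(t)\big),\qquad m(t)=\min\{\alpha(t-t_0),V\},\qquad k=\frac1{5T}. \tag{6}$$
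Relay tracking of a saturated reference follows [6]. Here the blind agents track a relative velocity.

**Proposition 1.** If $v(t_0)=0$ and $\beta$ is a budget, then (5) with (6) respects (3), achieves consensus, and gives $v(t)\to0$.

*Proof.* The identity $v=Wr$ holds at $t_0$. Suppose that it holds on $[t_0,t_1]$. There $\|v\|\le V\|W\beta\|\le V$. Hence $|\zeta_i|\le2V$ on $\mathcal S$, while $|\zeta_i|=|r_i|\le\beta_iV$ on $\mathcal F$. Thus $k|\zeta_i(t_1)|\le\frac45\alpha\beta_i$ whenever $\beta_i>0$.

By continuity, $k|\zeta_i|\le\alpha\beta_i$ for these agents on an interval beyond $t_1$. On that interval $|\dot r_i|\le\alpha\beta_i$ for every $i$, so $\|W\dot r\|\le\alpha$, and Lemma 2(b) extends the identity. Consequently $v=Wr$ and (3) hold for all $t\ge t_0$.

For $t\ge t_0+T$, the blind agents satisfy
$$\dot\eta_i=-\mathrm{sat}(k\eta_i;\beta_iV), \tag{7}$$
so $\eta_{\mathcal F}\to0$ exponentially. With one anchor, (1) and (4) now give consensus.

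With several anchors, let $\tilde{\mathcal L}$ be the $\mathcal S\times\mathcal S$ block of $\mathcal LW$, the Kron reduction of $\mathcal L$. Its row sums vanish by (1). Its off-diagonal entry $(i,l)$ is $-\sum_ja_{ij}W_{jl}$. This is negative exactly when there is a path from $l$ to $i$ whose interior nodes are all blind. By Assumption 1, $\tilde{\mathcal L}$ is thus the Laplacian of a graph with a spanning tree. By (4), the anchor positions $\xi$ satisfy
$$\dot\xi=-\mathrm{sat}(k\tilde{\mathcal L}\xi;V/2)+\delta(t),$$
where $\delta$ decays exponentially.

The derivatives of $\max_i\xi_i$ and $-\min_i\xi_i$ are at most $\|\delta\|$, so $\xi$ is bounded. Hence $\dot\xi=-\Delta(t)\tilde{\mathcal L}\xi+\delta$, where $\Delta$ is diagonal and continuous, with diagonal entries between two positive constants. For such $\Delta$ and a Laplacian with a spanning tree, the consensus subspace of $\dot\xi=-\Delta(t)\tilde{\mathcal L}\xi$ is uniformly exponentially stable [12, Theorem 1]. Variation of constants gives consensus of the anchors, and (4) extends it to all agents. In both cases $\eta\to0$, so $v=Wr\to0$. ∎

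If a bound $\bar H\ge H$ is known, the values $1/(2\bar H)$ on $\mathcal F$ and $1/2$ on $\mathcal S$ form a budget. Otherwise a budget has to be measured.

### 3.2 Measuring a budget below the threshold

Assume in this subsection that $\gamma>0$, so that $\tau_{\max}<U/2<\alpha$. The anchors can then accelerate faster than any agent whose input is zero. The resulting slip carries information that no disturbance can erase.

A *pull* starts from $v=0$ at local time $s=0$. Each anchor uses (5) with reference $Us/2$, and so has $v_i=Us/2$ exactly. Each blind agent has a smooth reference $r_i$ with $r_i(0)=0$, and uses one of the laws
$$\text{coasting: }u_i=\begin{cases}u_{\max},&\zeta_i<r_i,\\0,&\zeta_i>r_i,\end{cases}\qquad
\text{holding: }u_i=\begin{cases}u_{\max},&\zeta_i<r_i,\\0,&r_i<\zeta_i<0,\\-u_{\max},&\zeta_i>0.\end{cases}$$
Holding is used only with $r_i\le0$. By (1) and (4),
$$v=\tfrac12Us\,1_n+W\zeta_{\mathcal F}. \tag{8}$$

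**Lemma 3.** In a pull, the following hold.

(a) Every agent has $\dot v_i\ge-\tau_{\max}$, and every holding agent has $\zeta_i\le0$.

(b) $W\zeta_{\mathcal F}\ge-Us\,1_n$.

(c) If $\|W\dot r_{\mathcal F}\|\le\gamma/2$ on $[0,s_0]$, then $\zeta_{\mathcal F}=r_{\mathcal F}$ on $[0,s_0]$.

*Proof.* Put $f_i=(-\dot v_i-\tau_{\max})^+$. Put $\nu_i=\zeta_i^+$ for holding agents and $\nu_i=0$ for the others. We claim that $\dot\nu\le-Mf$, and consider three cases.

1. Agent $i$ is an anchor, is coasting, or is holding with $\zeta_i<0$. Then $\dot v_i=U/2$ or $u_i\ge0$, so $f_i=0$. Hence $\dot\nu_i=0\le(Qf)_i=-(Mf)_i$.
2. Agent $i$ is holding with $\zeta_i=0$. At almost every such time $\dot\nu_i=\dot\zeta_i=0$, so $\dot v_i=\sum_ja_{ij}\dot v_j$. Convexity gives $f_i\le(Qf)_i$.
3. Agent $i$ is holding with $\zeta_i>0$. Then $\dot v_i\le-\alpha<-\tau_{\max}$, and
$$\dot\nu_i=-f_i+\sum_ja_{ij}(-\dot v_j-\tau_{\max})\le-(Mf)_i.$$

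Multiplying by $W\ge0$ and integrating gives $0\le\nu(s)\le W\nu(s)\le-\int_0^sf\le0$. Thus $\nu=0$ and $f=0$, which is (a). Part (b) follows from (8) and $v_i\ge-\tau_{\max}s\ge-Us/2$.

For (c), put $z=v-\frac12Us\,1_n-Wr_{\mathcal F}$. Then $(Mz)_i$ is zero on $\mathcal S$ and equals $\zeta_i-r_i$ on $\mathcal F$. If it is positive, then $u_i\le0$ and $\dot z_i\le\tau_{\max}-U/2+\gamma/2=0$. If it is negative, then $u_i=u_{\max}$ and $\dot z_i\ge\alpha-U/2-\gamma/2=0$. Lemma 1 gives $z=0$. ∎

The *calibration* consists of a reset on $[0,T]$, a pull on $[T,2T]$, and a reset on $[2T,3T]$. In the pull, all blind agents hold with $r_i=-\gamma s^2/(4T)$. Anchors set $\beta_i=1/2$, and each blind agent stores its normalized slip
$$\beta_i=\frac{|\eta_i(2T)-\eta_i(T)|}{UT^2}.$$

**Proposition 2.** If $\gamma>0$, the calibration respects (3), ends with $v=0$, and yields a budget. More precisely,
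$$W\beta_{\mathcal F}\le\tfrac121_n,\qquad \beta_i\ge\frac1{12\Lambda H^3}\quad(i\in\mathcal F). \tag{9}$$

*Proof.* Lemma 3(a) and (8) give $-\tau_{\max}s\le v_i\le Us/2$ during the pull, so $\|v\|\le\alpha T=V$. Lemma 2(a) covers the resets.

Since $\zeta_{\mathcal F}\le0$, we have $UT^2\beta_{\mathcal F}=-\int_0^T\zeta_{\mathcal F}\,ds$. Lemma 3(b) then gives the first inequality in (9). For $s\le T/H$ we have $\|W\dot r_{\mathcal F}\|=H\gamma s/(2T)\le\gamma/2$. Lemma 3(c) therefore gives
$$UT^2\beta_i\ge\int_0^{T/H}\frac{\gamma s^2}{4T}\,ds=\frac{\gamma T^2}{12H^3}.\qquad∎$$

### 3.3 Sharpness of the threshold

We now construct runs in which all blind agents measure the same signal. Put $\Gamma'=\max\{1,\Gamma/3\}$.

**Proposition 3.** Fix any protocol and a network with $H\le\min\{\Lambda,\Gamma'\}$. If $\gamma>0$, assume that agent 1 is the only anchor. Let $x=Wx_{\mathcal S}+hy$, where $y$ is scalar and all initial velocities are zero. Suppose that:

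(i) each anchor satisfies $\ddot x_i=\alpha u_i/u_{\max}$, where $u_i$ is a response to $(\eta_i,v_i)$;

(ii) for some response $u$ of the blind controller to $(y,\dot y)$,
$$\ddot y=\begin{cases}b_{\min}u-(\gamma/\alpha)\ddot x_1,&\gamma>0,\\ 2\alpha u/u_{\max},&\gamma\le0.\end{cases} \tag{10}$$

Then $x$ is a run, with constant gains $b_i$, in which $\eta_i=y$ for every blind agent.

*Proof.* Since $Mx=x_{\mathcal S}+y1_{\mathcal F}$, every blind agent measures $(y,\dot y)$ and may respond with $u$. It remains to exhibit the uncertainties. For an anchor, take $b_i=b_{\min}$ and $\tau_i=-\tau_{\max}u_i/u_{\max}$. This gives (i), and $|\ddot x_i|\le\alpha$. Now let $i$ be blind.

Suppose that $\gamma>0$. Then (2) holds with
$$b_i=h_ib_{\min},\qquad \tau_i=(\alpha-h_i\gamma)\,\ddot x_1/\alpha.$$
From $1\le h_i\le U/\gamma$ we obtain $|\alpha-h_i\gamma|\le\tau_{\max}$, so $|\tau_i|\le\tau_{\max}$. Moreover, $\tau_{\max}<U/2<\alpha$ implies $\Gamma\le3b_{\max}/b_{\min}$. Hence $b_{\min}\le b_i\le\Gamma'b_{\min}\le b_{\max}$.

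Suppose that $\gamma\le0$, so that $|\gamma|=\tau_{\max}-\alpha$. As $b$ ranges over the admissible gains and $|c|\le|\gamma|$, the number $bu_{\max}+c$ takes every real value from $2\alpha$ to $\bar\alpha-\alpha$. In particular $\Gamma\ge3$, and so $1\le h_i\le\Gamma/3\le(\Gamma-1)/2$. We can therefore write $2\alpha h_i=b_iu_{\max}+c_i$ with $b_i$ admissible and $|c_i|\le|\gamma|$. Then (2) holds with
$$\tau_i=(W\ddot x_{\mathcal S})_i+c_iu/u_{\max}.$$
By (1), the first term is a convex combination of anchor accelerations. Thus $|\tau_i|\le\alpha+|\gamma|=\tau_{\max}$. ∎

**Theorem 1.** Let Assumption 2 hold with $b_{\max}=\infty$, and let $\mathcal C$ be any family of networks satisfying Assumption 1. Some protocol solves every network in $\mathcal C$ if and only if
$$\tau_{\max}<\tfrac12\,b_{\min}u_{\max}\qquad\text{or}\qquad\sup_{\mathcal C}H<\infty.$$
In particular, some protocol solves all networks with one anchor if and only if $\tau_{\max}<b_{\min}u_{\max}/2$.

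*Proof.* If $\gamma>0$, run the calibration and then apply Proposition 1. If the depths are bounded, run a reset and apply Proposition 1 with the budget given at the end of Section 3.1.

Conversely, let $\gamma\le0$, and let a protocol solve every network in $\mathcal C$. Now $\Lambda=\Gamma'=\infty$. By well-posedness, there is a pair $(y,u)$ as in Proposition 3(ii) with $y(0)=1$ and $\dot y(0)=0$. This pair does not depend on the network.

Take any network in $\mathcal C$ with a blind agent. Well-posedness, with $\ddot y$ as the forcing, supplies anchor motions satisfying (i). Proposition 3 then gives a run. Consensus forces $y\to0$, so we can fix $t_*$ with $\dot y(t_*)\ne0$, independently of the network. Since $h\dot y=v-Wv_{\mathcal S}$, the constraint (3) gives $H\le2V/|\dot y(t_*)|$.

The last statement follows because directed paths anchored at their first node have unbounded depth. ∎

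### 3.4 Optimal speed with one anchor

From now on agent 1 is the only anchor, and we put $e=x-x_11_n=W\eta_{\mathcal F}$. The *spread* of $x$ is $\max_{i,j}|x_i-x_j|$.

Consider a protocol that solves a network. Let $t_\varepsilon(D)$ be the infimum of the times after which every run with initial spread at most $D$ keeps a spread of at most $\varepsilon$. The *slowdown* is
$$\sigma=\sup_{\varepsilon>0}\ \limsup_{D\to\infty}\ \frac{V\,t_\varepsilon(D)}{D}.$$
Thus $\sigma=1$ corresponds to closing the spread at speed $V$.

For $\bar H\in[1,\infty]$, let $\mathcal N_{\bar H}$ be the class of one-anchor networks of depth at most $\bar H$. Let $\sigma^*(\bar H)$ be the infimum, over protocols that solve this class, of their worst slowdown on it. We set $\sigma^*(\bar H)=\infty$ if there is no such protocol.

Budgets alone can be slow, because they ignore cancellation in $W\eta_{\mathcal F}$. To do better, the agents check a proposed motion before executing it. A *$\kappa$-test* is a manoeuvre of length $T$ that starts and ends at rest and has an integer parameter $R\ge1$. Each blind agent enters with a number $p_i\in[-1,1]$ and leaves with a number $\hat p_i$. We require the following.

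- **(T1)** $\|v\|\le V/R$ throughout.
- **(T2)** $\|W\hat p\|\le\kappa$.
- **(T3)** $\hat p=p$ whenever $\|Wp\|\le1$ and $R\ge R_0$. The number $R_0\ge1$ may depend on the network and need not be known.

A test thus always returns a bounded pattern, and it leaves small patterns unchanged.

**Proposition 4.** (a) If $\Gamma<\infty$, there is a $\Gamma$-test with $R_0=1$.

(b) If $\gamma>0$, then after the calibration there is a $3\Lambda$-test with $R_0=12\Lambda H^3$.

Neither test uses knowledge of the network.

*Proof.* (a) Use (5) for the time $\theta=V/(2R\bar\alpha)\le T/2$, with $r_1=0$ and $r_i=\alpha p_is$ on $\mathcal F$. Set $\hat p_i=\zeta_i(\theta)/(\alpha\theta)$, and reset for the remaining time. We have $\|v\|\le\bar\alpha\theta=V/(2R)$, so (T1) holds and the reset ends at rest. Since $v_1=0$, we have $W\hat p=v(\theta)/(\alpha\theta)$, which gives (T2). Lemma 2(b) gives (T3).

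(b) A blind agent starts *active* if $R\beta_i\ge1$, and *inactive* otherwise. Put $\theta=T/(6R^2)$. The test has $R$ rounds, each with three steps.

1. Perform a pull of length $\theta$. Active agents coast with $r_i=\gamma p_is/2$, and inactive agents hold with $r_i=0$. Record $\ell_i=\zeta_i(\theta)/\theta$. Then reset for the time $T/(2R)-\theta$.
2. Perform the mirror pull, obtained by changing the signs of $x$, $v$, $u$ and $p$ in step 1. Record $\ell_i'=\zeta_i(\theta)/\theta$ in the original coordinates. Then reset for the same time.
3. An active agent with $\ell_i>\ell_i'$ becomes inactive for the rest of the test.

The output is $\hat p_i=(\bar\ell_i+\bar\ell_i')/\gamma$, where bars denote averages over the $R$ rounds.

We first prove (T1). Consider an active agent in step 1. If $\zeta_i>Us$, then $u_i=0$, and Lemma 3(a) gives $\dot\zeta_i\le2\tau_{\max}<U$. Hence $\zeta_i\le Us$ throughout the pull. Inactive agents have $\zeta_i\le0$. Therefore $\zeta_{\mathcal F}\le UsR\beta_{\mathcal F}$, and (8) and (9) yield
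$$-\tau_{\max}s\le v_i\le\tfrac12Us(1+R).$$
It follows that $\|v\|\le UR\theta\le V/(3R)$. The reset lasts at least $T/(3R)$, so it ends at rest. Step 2 is symmetric.

We next prove (T2). In every round, Lemma 3(b) and its mirror image give
$$W\ell\ge-U1_n,\qquad W\ell'\le U1_n. \tag{11}$$
An inactive agent has $\ell_i\le0\le\ell_i'$, and an active one has $\ell_i-\ell_i'\le2U$. By step 3, each agent has $\ell_i>\ell_i'$ in at most one round, and only if $1/R\le\beta_i$. Consequently $\bar\ell-\bar\ell'\le2U\beta_{\mathcal F}$, that is,
$$\bar\ell-U\beta_{\mathcal F}\le\tfrac12\gamma\hat p\le\bar\ell'+U\beta_{\mathcal F}.$$
Multiply by $W\ge0$ and use (9) and (11). This gives $\frac12\gamma\|W\hat p\|\le\frac32U$, which is (T2).

Finally, let $R\ge R_0$ and $\|Wp\|\le1$. By (9), all blind agents start active. Lemma 3(c) gives $\ell=\ell'=\gamma p/2$ in the first round, so no agent becomes inactive. The same holds in every later round, and $\hat p=p$. ∎

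We combine a $\kappa$-test with the standard device of doubling a guess for $D$. On $[0,3T]$, run the calibration in case (b) or a reset in case (a). Then run epochs $j=1,2,\dots$ with
$$D_j=2^jVT,\qquad K_j=\tfrac32\kappa D_j+8VT.$$
Epoch $j$ begins with a test with $R=2^j$ and $p_i=-\mathrm{sat}(\eta_i(0)/D_j;1)$. Let the test end at time $t_j$ with output $\hat p^j$. Each blind agent computes
$$q_i=\eta_i(0)+D_j\hat p_i^j-\eta_i(t_j).$$
For local time $0\le s\le T+K_j/V$, all agents then use (5) with $r=q\psi_j(s)$, where $q_1=0$ and
$$\psi_j(s)=K_j^{-1}\min\{\alpha s,\ V,\ \alpha(T+K_j/V-s)\}.$$

**Proposition 5.** This protocol solves every one-anchor network and gives $v(t)\to0$. With $D^*=\max\{D,\,2R_0VT,\,4(VT)^2/\varepsilon\}$, it satisfies
$$t_\varepsilon(D)\le\frac{6\kappa D^*}{V}+3T+10T\log_2\frac{2D^*}{VT}. \tag{12}$$
In particular, its slowdown is at most $6\kappa$.

*Proof.* We show by induction that epoch $j$ respects (3) and ends at rest with
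$$e=e(0)+D_jW\hat p^j. \tag{13}$$
While (3) holds, $\|\dot e\|\le2V$. At the start of epoch $j$, the norm $\|e-e(0)\|$ is therefore at most $6VT$ if $j=1$. For $j>1$ it is at most $\kappa D_j/2$, by (13) and (T2). The test adds at most $2VT$. Since $Wq=D_jW\hat p^j-(e(t_j)-e(0))$, we obtain $\|Wq\|\le K_j$.

Hence $\|W\dot r\|\le\alpha$, and Lemma 2(b) gives $v=\psi_jWq$, so that $\|v\|\le V$. The function $\psi_j$ vanishes at both endpoints and has integral one. This proves (13).

Let $J$ be the least index with $D_J\ge D^*$. Then $D_J<2D^*$ and $2^J\ge R_0$. For $j\ge J$ we have $|\eta_i(0)|\le D\le D_j$, so the saturation is inactive and $Wp=-e(0)/D_j$ has norm at most one. By (T3) and (13), epoch $j$ ends with $e=0$.

In an epoch $j>J$, (T1) gives $\|v\|\le2^{-j}V$ and $\|e\|\le2^{1-j}VT$ during the test. After the test $Wq=-e(t_j)$, so $e$ returns to zero along a segment, with $\|v\|\le2^{-j}V$. Thus $e\to0$ and $v\to0$, and after epoch $J$ the spread is at most $2^{2-J}VT\le\varepsilon$. Epoch $J$ ends at time
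$$3T+\sum_{j=1}^J\Big(2T+\frac{K_j}{V}\Big)\le3T+10JT+\frac{3\kappa D_J}{V},$$
which gives (12). ∎

**Theorem 2.** Under Assumptions 1 and 2, for every $\bar H\in[1,\infty]$,
$$\min\{\bar H,\ \Lambda,\ \Gamma/3\}\ \le\ \sigma^*(\bar H)\ \le\ \min\{\bar H,\ 18\Lambda,\ 6\Gamma\}.$$
In particular, $\sigma^*(\bar H)=\bar H$ whenever $\bar H\le\min\{\Lambda,\Gamma/3\}$.

*Proof.* Propositions 4 and 5 give the upper bounds $18\Lambda$ and $6\Gamma$.

If $\bar H<\infty$, run a reset of length $T$ and then use (6) with $\beta_1=0$ and $\beta_i=1/\bar H$ on $\mathcal F$. We have $|\eta_i(2T)|\le D+4VT$. By (7), each $|\eta_i|$ with $i\in\mathcal F$ then falls at rate $V/\bar H$ until it is at most $V/(k\bar H)$, and decays exponentially afterwards. Since $\|e\|\le\bar H\|\eta_{\mathcal F}\|$, we obtain $t_\varepsilon(D)\le\bar HD/V+O(1)$ as $D\to\infty$.

For the lower bound, put $g=\min\{\bar H,\Lambda,\Gamma'\}\ge1$. If $g=\infty$, Theorem 1 shows that no protocol solves $\mathcal N_{\bar H}$. Otherwise, take a protocol that solves this class, and consider two of its networks. In both, the anchor senses nobody.

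- The first has one blind agent, with $a_{21}=1$. Thus $h_2=1$.
- The second has two blind agents, with $a_{21}=a_{31}=1/g$ and $a_{23}=a_{32}=1-1/g$. Thus $h_2=h_3=g$.

The anchor measures $(0,v_1)$ in both networks. By well-posedness, fix one motion $x_1$ that starts at rest and satisfies Proposition 3(i). Then fix solutions $y_\pm$ of (10) with $y_\pm(0)=\pm D$ and $\dot y_\pm(0)=0$. By Proposition 3, each of them gives a run of each network.

On the second network, (3) requires $|v_1+g\dot y_\pm|\le V$. Hence $|\dot y_+-\dot y_-|\le2V/g$, and
$$y_+(t)-y_-(t)\ge2D-2Vt/g. \tag{14}$$
On the first network, the two runs have spreads $|y_\pm(t)|$, both initially equal to $D$. By (14), they cannot both be at most $\varepsilon$ before the time $g(D-\varepsilon)/V$. The slowdown on this network is therefore at least $g$. ∎

**Remark 1.** With a sensor on every agent, [6] tolerates all $\tau_{\max}<U$ by a static law. Theorem 1 shows that exactly half of this range survives when a graph-independent protocol must do with one sensor. The price is memory, a clock and the rate $\zeta_i$. This rate is determined by the past of $\eta_i$, so it is not additional information, but in practice it calls for a range-rate sensor or a differentiator.

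The closest precedent for Proposition 3 is [9], where a disturbance that grows along a chain makes identical sampled controllers see identical data until boundary effects arrive. Proposition 3 shapes the uncertainty by hitting times instead, and hides the anchors for all time. The use of $(I-Q)^{-1}\ge0$ to control one-sided pushes in Lemma 3 is in the spirit of the reflection mapping of [13].

## 4 Application to vehicle platoons

Consider a platoon in which each vehicle senses only its predecessor, with unit weight, and the lead vehicle is an anchor. Desired spacings are absorbed into the $x_i$, and collision avoidance is not considered.

The depth is the length of the longest block of consecutive blind vehicles. Let $b_{\max}=\infty$. By Theorem 1, the leader's sensor suffices for all lengths if $\tau_{\max}<U/2$. Otherwise, a common protocol exists exactly when sensors recur at bounded intervals.

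The slowdown persists even when the protocol is designed for one known platoon.

**Corollary 1.** Under Assumption 2, consider the platoon with one leading anchor and $N$ blind followers. The infimum of the slowdown over protocols that solve this platoon lies between $\lfloor\min\{N,\Lambda,\Gamma/3\}\rfloor$ and $\min\{N,18\Lambda,6\Gamma\}$.

*Proof.* The upper bound is Theorem 2 with $\bar H=N$. Let $g$ be the stated lower bound, which we may assume to be positive. Take $x_1$ and $y_\pm$ as in the proof of Theorem 2.

Apply Proposition 3 to the leader and its first $g$ followers. These vehicles do not sense the others, so well-posedness extends each run to the whole platoon. The constraint on the $g$th follower gives (14).

Now apply Proposition 3 to the leader and its first follower only. Extend these runs with all other vehicles starting at rest at the first follower's value of $x$. Both runs have initial spread $D$, and their spreads are at least $|y_\pm(t)|$. By (14), $t_\varepsilon(D)\ge g(D-\varepsilon)/V$. ∎

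## 5 Worked example

We give a closed-form example in place of a simulation. Take the platoon of Corollary 1 with $U=3$, $\tau_{\max}=1$, $V=2$ and $b_{\max}=\infty$. Then $\alpha=2$, $\gamma=1$, $T=1$ and $\Lambda=3$.

Suppose that the actual disturbances vanish during the calibration pull. A solution is obtained by letting the $l$th follower slide on $\zeta=-s^2/4$ while $s\le3/l$, and apply zero input afterwards. Its acceleration is $(3-ls)^+/2$, so it travels the distance
$$X_l=\frac34-\frac l{12}\quad(0\le l\le3),\qquad X_l=\frac9{4l}-\frac9{4l^2}\quad(l\ge3),$$
where $l=0$ denotes the leader. The followers' budgets are $(X_{l-1}-X_l)/3$, namely
$$\tfrac1{36},\ \tfrac1{36},\ \tfrac1{36},\ \tfrac5{192},\ \dots$$
They decay like $3/(4l^2)$, and their sum is below $1/4$ for every $N$. Identical vehicles have thus shared out a finite speed margin without knowing their ranks or the length of the platoon.

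By Corollary 1, the optimal slowdown lies between 3 and 54 for every $N\ge3$. If $\tau_{\max}$ is raised from 1 to $3/2$, it becomes exactly $N$.

## 6 Conclusion

For the uncertainty model of [6], identical graph-independent controllers can dispense with all velocity sensors but one at a root exactly when the disturbance bound is below half of the control authority. With one sensor, the optimal slowdown for large initial spreads has order $\min\{\bar H,\Lambda,\Gamma\}$, and the upper and lower bounds differ by a factor of at most 18.

The constructions rely on exact measurements, ideal switching and a common clock. The lower bounds rely on the blind agents being identical. The exact constant, the effect of measurement noise, and the value of distinct agent identities remain open.
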